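\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{\underline{#1}}\ }

\title{A Short Proof of Asymptotic Normality for Penalized Likelihood in Dyadic Network Formation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
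The large-sample theory of directed networks with reciprocity and degree heterogeneity has to handle a growing number of fixed effects and a Hessian with no explicit inverse. Yan, Li, and Zhang (2026) state that the fixed-effects MLE is asymptotically normal with a bias, and that a log-determinant penalty removes this bias. We give a short, self-contained proof. A trace identity and concavity place both estimators near an explicit point computed node by node. One expansion then gives the limit law of every linear contrast. The proof uses no Newton iteration, no profile likelihood, and no spectral assumption. It allows fixed effects of size $\tau\ln n$ for $\tau<1/10$, in place of $\tau<1/12$. We also correct the formulas in the original statement, and show that the accompanying finite-sample existence claim is false but holds for the full log-determinant.

\medskip\noindent\textsc{Keywords}: Dyadic network formation, Reciprocity, Penalized likelihood, Incidental parameter bias, Asymptotic normality.
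\end{abstract}

\section{Introduction}

Dyadic models of directed networks give each agent a sender effect and a receiver effect. Each effect is estimated from only $n-1$ dyads, so the maximum likelihood estimator (MLE) of the common parameters has a bias comparable to its standard error. For the model with reciprocity, \citet{YLZ}, henceforth YLZ, propose a \textit{penalized likelihood} (PL) estimator to remove it. Their main large-sample result is their Theorem 3 with its Corollary 4.1. It gives the limit laws of the MLE of the common parameters and of the fixed effects, and shows that the PL estimator is correctly centered.

Their proof has several layers. A spectral assumption yields an approximate inverse Hessian and a list of rate bounds. A Newton iteration constructs the fixed-effects estimates, and a uniform law of large numbers gives consistency of the common parameters. Separate expansions then treat the common parameters, the fixed effects, and the PL estimator.

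This paper makes three simplifications. First, we approximate one vector instead of an inverse matrix. Let $s$ be the score and $J$ the information matrix, and let $\zeta$ rescale each node's score by the inverse of its own $2\times2$ information block. In the norm defined by $J$, the mean squared distance between $\zeta$ and the Newton step $J^{-1}s$ is an explicit trace. It is small because two nodes share only one dyad.

Second, one inequality gives existence and consistency. The score is small at the true parameter plus $\zeta$, so concavity keeps the MLE close to that point. The tangent bound for the log-determinant extends this to every global maximizer of the penalized objective, which need not be concave.

Third, we expand the first-order condition once, in an arbitrary direction. The second-order term is a quadratic form in $\zeta$, and it concentrates at the derivative of the penalty. This identifies the bias and shows that the penalty cancels it. The results for coefficients and for fixed effects follow by choosing the direction.

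The printed statement in YLZ needs some repair. Its spectral assumption fails in every large network, and its formulas for the limiting information and bias differ from those used in its proof. We drop the assumption and use the formulas from the proof. Section \ref{sec:compare} lists all the differences.

\medskip\noindent\textbf{Related literature.}
Earlier proofs for models without reciprocity approximate the inverse Hessian; see \citet{SY}, \citet{YLZhu}, \citet{FW}, \citet{Graham}, and \citet{YJFL}. With constant covariates, the present model is the $p_1$ model of \citet{HL}. \citet{FTY} explain why the earlier techniques do not carry over to it, and study a different estimator. Bias reduction by a log-determinant is due to \citet{Firth}. \citet{Lunardon} studies it with incidental parameters, and \citet{JO} and \citet{YZCLF} develop likelihood corrections for two-way models. The PL estimator studied here is that of YLZ.

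Our tools also have precedents. Limit theorems for arbitrary contrasts in growing exponential families go back to \citet{Haberman}. Localization by concavity is standard \citep{HP}, and the bound on third derivatives by the Hessian is the self-concordance idea of \citet{Bach}. For Bradley--Terry models, \citet{GSZ} and \citet{Spokoiny} obtain coordinatewise expansions. Closest to our localization step, \citet{HLX} compare a maximizer with a linearized estimator by strong concavity, without following an iteration. We combine that idea with the node-by-node vector $\zeta$, whose form produces the block-diagonal penalty directly, and with a global bound on the penalty.

\medskip\noindent\textbf{Outline of the paper.}
Sections \ref{sec:model} and \ref{sec:PL} recall the model and the estimators. The results are stated in Section \ref{sec:asy}, and Section \ref{sec:end} discusses their scope. Appendix \ref{app:main} contains the whole proof of the main theorem. Appendix \ref{app:side}, which that proof does not use, justifies the corrections.

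\section{Dyadic Model and Likelihood}\label{sec:model}

There are $n$ agents, and $g_{ij}\in\{0,1\}$ records a link from $i$ to $j\ne i$. We condition on the covariates $X_{ij}$ and $Z_{ij}=Z_{ji}$. Dyads are independent, and $Y_{ij}=(g_{ij},g_{ji})'$ takes its four values with probabilities proportional to
\begin{equation}\label{eq:model}
\exp\bigl(g_{ij}B_{ij}+g_{ji}B_{ji}+g_{ij}g_{ji}Z_{ij}'\rho\bigr),
\qquad B_{ij}=X_{ij}'\beta+\alpha_i+\gamma_j .
\end{equation}
We normalize $\alpha_n=\gamma_n=0$ and write
\[
\theta=(\beta',\rho')',\qquad
\lambda=(\alpha_1,\gamma_1,\dots,\alpha_{n-1},\gamma_{n-1})',\qquad
\phi=(\theta',\lambda')'.
\]

For the dyad $e=\{i,j\}$, the exponent in \eqref{eq:model} has the form $\phi'T_e$. The log-likelihood $\ell(\phi)$ is therefore concave. Its score and negative Hessian are
\[
s(\phi)=\sum_e(T_e-\E_\phi T_e),\qquad J(\phi)=\sum_e\Var_\phi(T_e).
\]
We write $V=J_{\lambda\lambda}$ for the fixed-effects block.

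\section{Penalized Likelihood Estimator}\label{sec:PL}

For $i\le n$, let $D_i(\phi)=\sum_{j\ne i}\Var_\phi(Y_{ij})$. Then $D=\operatorname{blkdiag}(D_1,\dots,D_{n-1})$ is the block-diagonal part of $V$, and the penalty of YLZ is\footnote{This is the definition in their Section 3.2. Their later display for $D_i$ omits $j=n$. The negative results in Appendix \ref{app:side} hold under either convention.}
\[
\eta(\phi)=\tfrac12\ln\det D(\phi).
\]
For $\omega\in\{0,1\}$, let $\widehat\phi_\omega$ be any maximizer of $\ell_\omega=\ell+\omega\eta$ over the parameter space $\Theta\times\Lambda_n$. Thus $\widehat\phi_0=(\widehat\theta,\widehat\lambda)$ is the MLE and $\widehat\phi_1=(\widehat\theta_{\rm PL},\widehat\lambda_{\rm PL})$ is the PL estimator. We write $\widehat\lambda(\theta)$ for the maximizer of $\ell(\theta,\cdot)$.

\section{Asymptotic Theory}\label{sec:asy}

\subsection{Notation and Assumptions}

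Functions and moments written without an argument are taken at the true value $\phi_0$. For a vector $h$, the symbol $\partial_h$ denotes the directional derivative $h'\partial_\phi$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_J=(x'Jx)^{1/2}$ for the information norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is large.

If $X_{ij}$ has no constant term, set $\vartheta=\theta$ and $\nu=\lambda$. If it has one, move its coefficient out of $\vartheta$ and into $\nu$. The reason is that raising this coefficient and lowering $\alpha_1,\dots,\alpha_{n-1}$ equally changes only the dyads of node $n$. It therefore has information $\cO(n)$, like a fixed effect.

With $N=n(n-1)$, define
\begin{equation}\label{eq:IB}
\mathcal I_n=\frac1N\bigl(J_{\vartheta\vartheta}-J_{\vartheta\nu}J_{\nu\nu}^{-1}J_{\nu\vartheta}\bigr),
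\qquad
\mathscr B_n=-\frac1{\sqrt N}\bigl(\partial_\vartheta\eta-J_{\vartheta\nu}J_{\nu\nu}^{-1}\partial_\nu\eta\bigr).
\end{equation}

\begin{assumption}\label{ass}
The network follows \eqref{eq:model} at $\phi_0$, and:
\begin{enumerate}
\item The covariates are uniformly bounded, $\Theta$ is a fixed compact set, and $\Lambda_n$ is closed.
\item $\Theta\times\Lambda_n$ contains a sup-norm ball of fixed radius around $\phi_0$.
\item $\|\lambda_0\|_\infty\le\tau\ln n$ for a constant $0<\tau<1/4$.
\item $\mathcal I_n\succeq cI$; equivalently, $\|x\|_J^2\ge cN\|x_\vartheta\|^2$ for all $x$.
\end{enumerate}
\end{assumption}

Condition (ii) holds when $\theta_0$ is an interior point and $\Lambda_n=\R^{2n-2}$. Condition (iv) holds whenever $\mathcal I_n$ has an invertible limit. It also holds in the $p_1$ model if a positive fraction of the nodes have bounded effects. In that model $x_\vartheta$ is a signed sum of the four values of $x'T_e$, so $\Var(x'T_e)\ge cx_\vartheta^2$ for every dyad among those nodes.

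All rates are expressed through
\[
b=n^{2\tau},\qquad \kappa=\sqrt{b/n}.
\]

\subsection{Existence}

Theorem 1 of YLZ asserts that the PL estimator exists for every observed network. Its proof sends one fixed effect to infinity while the others stay bounded. When several effects diverge together, the penalty can stay bounded and the conclusion can fail.

\begin{proposition}\label{prop:exist}
\leavevmode
\begin{enumerate}
\item Let $X_{ij}=Z_{ij}=1$, $\Theta=[-1,1]^2$, and $\Lambda_n=\R^{2n-2}$. For every large $n\equiv2\pmod 8$, there is a network for which $\ell+\eta$ has no maximizer.
\item Under Assumption \ref{ass}(i), $\ell+\frac12\ln\det V$ has a maximizer for every network.
\end{enumerate}
\end{proposition}

Part (ii) is the analogue of the finiteness theorem of \citet{KF}. The limit theory needs existence only with probability approaching one. Theorem \ref{thm:cons} provides this for the original penalty $\eta$.

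\subsection{Approximation of the Newton Step}

The first lemma shows that the information norm controls every coordinate. In particular, $J$ is invertible.

\begin{lemma}\label{lem:norm}
Suppose Assumption \ref{ass} holds. Then $\|D_i^{-1}\|\le C\kappa^2$ for all $i\le n$, and $\|x\|_\infty\le C\kappa\|x\|_J$ for all $x$.
\end{lemma}

Define the node-by-node step $\zeta$ and the standardized Hessian $W$ by
\[
\zeta_\theta=0,\qquad \zeta_\lambda=D^{-1}s_\lambda,\qquad W=D^{-1/2}VD^{-1/2}.
\]

\begin{lemma}\label{lem:step}
Suppose Assumption \ref{ass} holds. Then $W\preceq2I$ and
\begin{equation}\label{eq:trace}
\E\|J^{-1}s-\zeta\|_J^2=\dim\theta+\|W-I\|_F^2\le Cb .
\end{equation}
Moreover, $\|\zeta\|_J=\cO_P(\sqrt n)$ and $\|\zeta\|_\infty=\cO_P(\kappa\sqrt{\ln n})$.
\end{lemma}

The Newton step itself has mean squared length $\dim\phi\approx2n$. By \eqref{eq:trace}, ignoring the common parameters and all dependence between nodes loses only $\cO(b)$ of it.

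\subsection{Large-Sample Properties}

We begin with existence and uniform consistency.

\begin{theorem}\label{thm:cons}
Suppose Assumption \ref{ass} holds.
\begin{enumerate}
\item With probability approaching one, the MLE and $\widehat\lambda(\theta_0)$ exist. Both $\|\widehat\phi_0-\phi_0\|_\infty$ and $\|\widehat\lambda(\theta_0)-\lambda_0\|_\infty$ are $\cO_P(\sqrt{\ln n}\,n^{2\tau-1/2})$.
\item If $\tau<1/10$, the PL estimator exists with probability approaching one, and $\|\widehat\phi_1-\phi_0\|_\infty=\cO_P(n^{3\tau-1/2})$.
\end{enumerate}
\end{theorem}

Part (i) gives the conclusions of Theorem 2 of YLZ, which are stated there for $\tau<1/8$. The next result treats all linear contrasts of both estimators.

\begin{theorem}\label{thm:contrast}
Suppose Assumption \ref{ass} holds with $\tau<1/10$. For $\omega\in\{0,1\}$ and any nonrandom vectors $v=v_n\ne0$,
\[
\frac{v'(\widehat\phi_\omega-\phi_0)+(1-\omega)\,v'J^{-1}\partial_\phi\eta}{\sqrt{v'J^{-1}v}}
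\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

Thus the leading bias of the MLE is $-J^{-1}\partial_\phi\eta$, and the penalty removes it in every direction.

To describe the covariance of the fixed effects, let $u=(1,-1)'$. Put $K=uu'/(u'D_nu)$ if $X_{ij}$ has no constant term, and $K=D_n^{-1}$ if it has one. Let $S^*$ be the matrix with $2\times2$ blocks
\[
S^*_{ij}=\mathbf 1\{i=j\}D_i^{-1}+K,\qquad i,j<n .
\]
The common term $K$ comes from the reference node, as in \citet{SY}. YLZ use $S=D^{-1}+U(U'VU)^{-1}U'$, where $U$ has columns $u_+=(1,\dots,1)'$ and $u_-=(u',\dots,u')'$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds with $\tau<1/10$.
\begin{enumerate}
\item If $\mathcal I_n\to\mathcal I_\infty$ and $\mathscr B_n\to\mathscr B_\infty$, then
\[
\sqrt N(\widehat\vartheta-\vartheta_0)\xrightarrow{d}\mathcal N(\mathcal I_\infty^{-1}\mathscr B_\infty,\mathcal I_\infty^{-1}),
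\qquad
\sqrt N(\widehat\vartheta_{\rm PL}-\vartheta_0)\xrightarrow{d}\mathcal N(0,\mathcal I_\infty^{-1}).
\]
The second limit does not require $\mathscr B_n$ to converge.
\item Fix $L\ge1$. If $[nS^*]_{1:L,1:L}\to\Omega$, then
\[
\sqrt n\,[\widehat\lambda-\lambda_0]_{1:L}\xrightarrow{d}\mathcal N(0,\Omega),
\]
and the same holds for $\widehat\lambda_{\rm PL}$. When $\vartheta=\theta$, one may replace $S^*$ by $S$.
\end{enumerate}
\end{theorem}

\subsection{Relation to the Original Statement}\label{sec:compare}

Theorem 3 and Corollary 4.1 of YLZ presuppose an invertible limiting information for all of $\theta$. They correspond to the case $\vartheta=\theta$ and $\tau<1/12$ of Theorem \ref{thm:main}. There are four points of comparison.

1) \textit{Implicit conditions.} YLZ use condition (ii) of Assumption \ref{ass} when they impose first-order conditions, and condition (iv) when they invert $\mathcal I_\infty$. We state both explicitly.

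2) \textit{The spectral assumption.} We do not use their Assumption 4.2. Appendix \ref{app:side} shows that it fails for all large $n$, so a theorem that retains it is vacuous.

3) \textit{Information and bias.} The printed statement defines $\mathscr B_\infty$ as the limit of the unnormalized $\partial_\theta\eta$, and defines $\mathcal I_\infty$ with $S$ in place of $V^{-1}$. The latter formula can give a negative variance (Appendix \ref{app:side}). The quantities in \eqref{eq:IB} are those of their proof: $\mathcal I_n$ is the variance of the score in their Lemma A.3(ii), and $\mathscr B_n$ is the bias in the last display of their proof of Theorem 3(i).

4) \textit{The constant term.} The model of YLZ includes a constant in $X_{ij}$. This makes the limiting information for $\theta$ singular. Theorem \ref{thm:main} then covers all other coefficients, and Theorem \ref{thm:contrast} covers the constant at its own rate. In this case $S^*$ is needed in part (ii). For example, with $X_{ij}=Z_{ij}=1$ and $\phi_0=0$, the first diagonal entry of $nS^*$ tends to $8$, while that of $nS$ tends to $6$.

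\section{Concluding Remarks}\label{sec:end}

The limit theory for the reciprocal model follows from an explicit approximation to one Newton step, a concavity bound, and one expansion. The only probability theorems used are Bernstein's inequality and the Lindeberg central limit theorem.

We do not claim that the threshold $\tau<1/10$ is sharp. We have not treated average partial effects, or the limit law under the full determinant penalty of Proposition \ref{prop:exist}(ii).

\appendix

\section{Proofs of Main Results}\label{app:main}

Let $\sigma_e(x)$ be the standard deviation of $x'T_e$ at $\phi_0$. Then
\[
\|x\|_J^2=\sum_e\sigma_e(x)^2,\qquad
\sum_e\sigma_e(x)\le n\|x\|_J,\qquad
|x'T_e|\le C\|x\|_\infty .
\]

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Given $g_{ji}$, the log odds of $g_{ij}$ are at most $\ln b+C$ in absolute value. So each value of $g_{ij}$ has conditional probability at least $c/b$. A variance is at least the mean conditional variance, and hence every function $f$ of the dyad satisfies
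\begin{equation}\label{eq:flip}
\Var f(g_{ij},g_{ji})\ge\frac cb\min_{a\in\{0,1\}}\bigl(f(1,a)-f(0,a)\bigr)^2 .
\end{equation}
Applying this to each link gives $\Var(Y_{ij})\succeq(c/b)I$, which proves the first claim.

Given $x$, let $x_i\in\R^2$ be its block for node $i$, with $x_n=0$. Let $x_{\rm c}$ be its coordinate for the constant in $X_{ij}$, or zero if there is none. Set $y_i=x_i+y_n$, where $y_n\in\R^2$ is chosen so that $y_{n1}+y_{n2}=x_{\rm c}$ and $\sum_{i\le n}y_{i1}=\sum_{i\le n}y_{i2}$. Then
\begin{equation}\label{eq:rep}
x'T_{ij}=y_i'Y_{ij}+y_j'Y_{ji}+x_\vartheta'T_{ij,\vartheta}.
\end{equation}
Switching $g_{ij}$ from $0$ to $1$ changes this by $y_{i1}+y_{j2}+\cO(\|x_\vartheta\|)$. By \eqref{eq:flip} and Assumption \ref{ass}(iv),
\begin{equation}\label{eq:y}
(n-2)\sum_{i\le n}\|y_i\|^2
\le\sum_{i\ne j}(y_{i1}+y_{j2})^2
\le Cb\|x\|_J^2+CN\|x_\vartheta\|^2
\le Cb\|x\|_J^2 .
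\end{equation}
The first inequality holds because the second sum equals
$(n-1)\sum_i\|y_i\|^2+2(\sum_iy_{i1})^2-2\sum_iy_{i1}y_{i2}$.
Thus $x_i=y_i-y_n$ and $x_{\rm c}$ are $\cO(\kappa\|x\|_J)$. So is $x_\vartheta$, by Assumption \ref{ass}(iv).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $w=D^{-1/2}s_\lambda=\sum_ew_e$. The $w_e$ are independent and centered, and $\|w_e\|\le C\kappa$. The covariance of $w$ is $W$, whose diagonal blocks are identities. Each $w_e$ is supported on at most two node blocks, so $(p+q)^2\le2p^2+2q^2$ gives $W\preceq2I$.

An off-diagonal block $W_{ij}$ involves only the dyad $e=\{i,j\}$, so $\|W_{ij}\|_F\le\E\|w_e\|^2$. Therefore
\[
\|W-I\|_F^2\le C\kappa^2\sum_e\E\|w_e\|^2=C\kappa^2\tr W\le Cb .
\]
Since $s'\zeta=w'w$, $\|\zeta\|_J^2=w'Ww$, and $\Var(s)=J$,
\[
\E\|J^{-1}s-\zeta\|_J^2=\dim\phi-2\tr W+\tr W^2=\dim\theta+\|W-I\|_F^2 .
\]
Also $\E\|\zeta\|_J^2=\tr W^2\le8n$. Each coordinate of $w$ has variance one, so by Bernstein's inequality it exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2+C\kappa t)\}$. A union bound gives $\|\zeta\|_\infty\le C\kappa\|w\|_\infty=\cO_P(\kappa\sqrt{\ln n})$.
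\end{proof}

The next lemma contains the derivative bounds for the likelihood and the penalty. Part (iii) places no restriction on the size of $x$.

\begin{lemma}\label{lem:smooth}
Suppose Assumption \ref{ass} holds and $\|\phi-\phi_0\|_\infty\le1$. For all vectors $h,x,z$:
\begin{enumerate}
\item $J(\phi)\succeq cJ$, and
\[
|\partial_h\partial_x\partial_z\ell(\phi)|\le C\|h\|_J\|x\|_J\|z\|_\infty,\qquad
|\partial_h\partial_x^3\ell(\phi)|\le C\|h\|_J\|x\|_J\|x\|_\infty^2 .
\]
\item $|\partial_h\eta(\phi)|\le C\kappa^2\sum_e\sigma_e(h)\le Cb\|h\|_J$, and $|\partial_x\partial_h\eta(\phi)|\le Cb\|h\|_J\|x\|_\infty$.
\item $\eta(\phi+x)-\eta(\phi)\le Cb^2\|x\|_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The state probabilities of a dyad at $\phi$ and at $\phi_0$ agree up to constant factors. So do variances, because $\Var f=\min_m\E(f-m)^2$. Hence $J(\phi)\succeq cJ$ and $\|D_i(\phi)^{-1}\|\le C\kappa^2$.

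Differentiating a joint cumulant of dyad $e$ in direction $x$ appends the argument $x'T_e$. Write a cumulant of order three or four in terms of central moments. By Cauchy--Schwarz, it is at most a constant times the standard deviations of any two arguments times the sup norms of the others. Summing over dyads and using Cauchy--Schwarz again proves (i). The same bound gives, at $\phi$,
\begin{gather*}
\|\partial_hD_i\|\le C\sum_{j\ne i}\sigma_{ij}(h),\qquad
\|\partial_x\partial_hD_i\|\le C\|x\|_\infty\sum_{j\ne i}\sigma_{ij}(h),\\
\pm\,\partial_xD_i\preceq C\|x\|_\infty D_i .
\end{gather*}
The last inequality implies $\|\partial_x(D_i^{-1})\|\le C\kappa^2\|x\|_\infty$. Part (ii) now follows from $\partial_h\eta=\frac12\sum_{i<n}\tr(D_i^{-1}\partial_hD_i)$ and the product rule.

Each dyad state has probability at least $c/b^2$ at $\phi_0$. So the four values of $x'T_e$ lie in an interval of length $Cb\,\sigma_e(x)$. It follows that $\|\partial_xD_i\|\le Cb\sum_{j\ne i}\sigma_{ij}(x)$ at \emph{every} parameter value. By concavity of $\ln\det$,
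\[
\eta(\phi+x)-\eta(\phi)
\le\tfrac12\sum_{i<n}\tr\bigl(D_i(\phi)^{-1}[D_i(\phi+x)-D_i(\phi)]\bigr)
\le C\kappa^2b\sum_e\sigma_e(x)\le Cb^2\|x\|_J . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Put $\widetilde\phi=\phi_0+\zeta$. We work on the event $\|\zeta\|_\infty\le1/2$, whose probability tends to one. By Taylor's theorem and Lemmas \ref{lem:smooth}(i) and \ref{lem:step}, $|x's(\widetilde\phi)|\le\Gamma\|x\|_J$ for all $x$, where
\[
\Gamma=\|J^{-1}s-\zeta\|_J+C\|\zeta\|_J\|\zeta\|_\infty=\cO_P(\sqrt{b\ln n}).
\]

By Lemma \ref{lem:norm}, there is $c_0>0$ such that $\|x\|_J\le c_0/\kappa$ implies $\|x\|_\infty\le1/2$. For such $x$, Lemma \ref{lem:smooth}(i) gives
$\ell(\widetilde\phi+x)-\ell(\widetilde\phi)\le\|x\|_J(\Gamma-c\|x\|_J)$.
The difference quotients of the concave function $\ell$ are nonincreasing along rays. Adding Lemma \ref{lem:smooth}(iii), we obtain, for all $x$,
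\begin{equation}\label{eq:local}
\ell_\omega(\widetilde\phi+x)-\ell_\omega(\widetilde\phi)
\le\|x\|_J\Bigl(\Gamma+C\omega b^2-c\min\{\|x\|_J,\kappa^{-1}\}\Bigr).
\end{equation}

Now $\kappa\Gamma=o_P(1)$ because $\tau<1/4$, and $\kappa b^2=n^{5\tau-1/2}\to0$ if $\tau<1/10$. So, with probability approaching one, the right side of \eqref{eq:local} is negative outside a ball $\|x\|_J\le C(\Gamma+\omega b^2)$. On this ball, $\|\widetilde\phi+x-\phi_0\|_\infty=o_P(1)$ uniformly, so its points are interior to $\Theta\times\Lambda_n$. Hence a global maximizer exists, and every global maximizer lies in the ball and satisfies the first-order condition.

On the ball, Lemma \ref{lem:smooth}(ii) lets us replace $b^2$ by $b$ in \eqref{eq:local}. Therefore
\begin{equation}\label{eq:rate}
\|\widehat\phi_\omega-\widetilde\phi\|_J\le C(\Gamma+\omega b)=\cO_P(\sqrt{b\ln n}+\omega b).
\end{equation}
Lemmas \ref{lem:norm} and \ref{lem:step} turn this into the stated sup-norm rates. Since $\zeta_\theta=0$, the same argument restricted to $x_\theta=0$ applies to $\widehat\lambda(\theta_0)$.
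\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contrast}]
Let $h=J^{-1}v/\sqrt{v'J^{-1}v}$, so that $\|h\|_J=1$.

\step{Step 1. Expansion.}
Put $x=\widehat\phi_\omega-\widetilde\phi$. By \eqref{eq:rate}, $\|x\|_J=\cO_P(b)$ and $\delta:=\|\zeta\|_\infty+\|x\|_\infty=\cO_P(\kappa b)$. Taylor's theorem and Lemma \ref{lem:smooth} give
\begin{align*}
h's(\widehat\phi_\omega)&=h's(\widetilde\phi)-h'Jx+\cO(\delta\|x\|_J),\\
h's(\widetilde\phi)&=h's-h'J\zeta-\tfrac12\zeta'(\partial_hJ)\zeta+\cO(\|\zeta\|_J\|\zeta\|_\infty^2),\\
\partial_h\eta(\widehat\phi_\omega)&=\partial_h\eta+\cO(b\delta).
\end{align*}
All three remainders are $\cO_P(\kappa b^2)=o_P(1)$. The first-order condition becomes
\begin{equation}\label{eq:expand}
h'J(\widehat\phi_\omega-\phi_0)=h's-\tfrac12\zeta'(\partial_hJ)\zeta+\omega\,\partial_h\eta+o_P(1).
\end{equation}

\step{Step 2. The quadratic term.}
With $w=\sum_ew_e$ as in the proof of Lemma \ref{lem:step} and $M=D^{-1/2}(\partial_hV)D^{-1/2}$,
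\[
\zeta'(\partial_hJ)\zeta=w'Mw,\qquad \tr M=\tr(D^{-1}\partial_hD)=2\,\partial_h\eta .
\]
By the cumulant bound, the $(i,j)$ block of $\partial_hV$ is $\cO(\sigma_{ij}(h))$ for $i\ne j$, and the $i$th diagonal block is $\cO(\sum_j\sigma_{ij}(h))$. Thus $\|\partial_hV\|_F^2\le Cn$ and $\|M\|_F\le C\kappa^2\sqrt n=C\kappa\sqrt b$. By \eqref{eq:trace},
\[
|\E\,w'Mw-\tr M|=|\tr(M(W-I))|\le\|M\|_F\|W-I\|_F\le C\kappa b\to0 .
\]
The terms $w_e'Mw_f$, indexed by unordered pairs of dyads with $e=f$ allowed, are uncorrelated. Using $\|w_e\|\le C\kappa$ and $W\preceq2I$, we get
\begin{align*}
\Var(w'Mw)&\le\sum_e\E(w_e'Mw_e)^2+2\tr(MWMW)\\
&\le C\kappa^2\tr(M^2W)+8\|M\|_F^2\le C\|M\|_F^2\to0 .
\end{align*}
Hence $\frac12\zeta'(\partial_hJ)\zeta=\partial_h\eta+o_P(1)$.

\step{Step 3. The linear term.}
Equation \eqref{eq:expand} now reads
\[
h'J(\widehat\phi_\omega-\phi_0)+(1-\omega)\partial_h\eta=h's+o_P(1).
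\]
The left side is the ratio in the theorem. The variable $h's$ has variance one and is a sum of independent centered terms bounded by $C\|h\|_\infty\le C\kappa\to0$. The Lindeberg theorem gives $h's\xrightarrow{d}\mathcal N(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the Cram\'er--Wold device, it suffices to evaluate the variance and the bias in Theorem \ref{thm:contrast} for fixed contrasts $v$.

\step{Part (i).}
If $v$ is supported on $\vartheta$, block inversion gives
\[
N\,v'J^{-1}v=v_\vartheta'\mathcal I_n^{-1}v_\vartheta,\qquad
\sqrt N\,v'J^{-1}\partial_\phi\eta=-v_\vartheta'\mathcal I_n^{-1}\mathscr B_n .
\]
Both limits follow.

\step{Part (ii).}
Let $v$ be supported on the first $L$ coordinates of $\lambda$, with node blocks $v_i$. For $i\le n$, let $\xi_i=\sum_{j\ne i}(Y_{ij}-\E Y_{ij})$ be the centered degrees of node $i$. Then $\Var(\xi_i)=D_i$, $\Cov(\xi_i,\xi_j)=\cO(1)$ for $j\ne i$, and $\Cov(\xi_i,s_\vartheta)=\cO(n)$.

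There is a nonrandom vector $k$ with
\begin{equation}\label{eq:k}
k's=\sum_{i\le L}v_i'\bigl(D_i^{-1}\xi_i-K\xi_n\bigr).
\end{equation}
Indeed, $\xi_i$ is a block of $s$ for $i<n$, and $u'\xi_n=-u_-'s_\lambda$ because total out-degree equals total in-degree. If $X_{ij}$ has a constant, its score equals each coordinate of $\sum_{i\le n}\xi_i$, so all of $\xi_n$ is linear in $s$.

We show that $k$ is close to $J^{-1}v$. For any $x$, \eqref{eq:rep} gives $x's=\sum_{j\le n}y_j'\xi_j+x_\vartheta's_\vartheta$. By \eqref{eq:y} and Assumption \ref{ass}(iv),
\[
\Cov(\xi_i,x's)=D_iy_i+\cO\Bigl(\sum_j\|y_j\|+n\|x_\vartheta\|\Bigr)=D_iy_i+\cO(\sqrt b\,\|x\|_J).
\]
We have $\|K\|\le C\kappa^2$ and $KD_ny_n=y_n$, since $y_n$ is a multiple of $u$ when there is no constant. As $y_i-y_n=x_i$, it follows that
$k'Jx=\Cov(k's,x's)=v'x+\cO(\kappa^2\sqrt b\,\|x\|_J)$.
Taking $x=k-J^{-1}v$ gives
\begin{equation}\label{eq:kclose}
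\|k-J^{-1}v\|_J\le C\kappa^2\sqrt b=o(n^{-1/2}).
\end{equation}

For the variance, \eqref{eq:k} and $KD_nK=K$ give $\|k\|_J^2=v_\lambda'S^*v_\lambda+\cO(\kappa^4)$. By \eqref{eq:kclose}, $n\,v'J^{-1}v$ and $n\,v_\lambda'S^*v_\lambda$ have the same limit. For the bias, \eqref{eq:k} involves $\cO(n)$ dyads, each with $\sigma_e(k)\le C\kappa^2$. Lemma \ref{lem:smooth}(ii) then gives
\[
|v'J^{-1}\partial_\phi\eta|\le|\partial_k\eta|+Cb\|k-J^{-1}v\|_J
\le Cn\kappa^4+C\kappa^2b^{3/2}\le Cb^{5/2}/n=o(n^{-1/2}).
\]
This proves the limit with $S^*$.

Finally, suppose $\vartheta=\theta$. From $u_-'s_\lambda=-u'\xi_n$ we get $u_-'Vu_-=u'D_nu\ge cn/b$ and $u_+'Vu_-=\cO(n)$. In particular, $S^*=D^{-1}+u_-u_-'/(u_-'Vu_-)$. Choose $m=\cO(b)$ so that $z=u_+-mu_-$ satisfies $z'Vu_-=0$. Then $S-S^*=zz'/(z'Vz)$. The dyads that avoid node $n$ give
$z'Vz\ge4\sum_{i<j<n}\Var(g_{ij}+g_{ji})\ge cn^2/b$.
So every entry of $S-S^*$ is $\cO(b^3/n^2)=o(1/n)$.
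\end{proof}

\section{Proofs of the Corrections}\label{app:side}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
\leavevmode
\step{Part (i).}
Let $m=n-1=8r+1$. For distinct $i,j\le m$, set $g_{ij}=1$ exactly when $j-i\in\{-r,\dots,3r\}$ modulo $m$. Set $g_{in}=1$ and $g_{ni}=0$ for all $i\le m$.

Within the first $m$ nodes, each node has $2r$ dyads in each of the four states. The sufficient statistics of this subnetwork thus equal their means under the uniform law. Its log-likelihood is therefore $F-\binom m2\ln4$, where
\[
F(\phi)=\sum_{i<j\le m}\tfrac14\ln\Bigl(4^4\prod_{a\in\{0,1\}^2}\Pr\nolimits_\phi(Y_{ij}=a)\Bigr).
\]
Every term of $F$ is nonpositive. Since $\det D_i\le(m/4)^2$, we have $\ell+\eta\le F-\binom m2\ln4+m\ln(m/4)$. Along $\theta=0$, $\lambda=tu_-$, $t\to\infty$, the objective tends to $-\binom m2\ln4+m\ln((m-1)/4)$.

Suppose $\phi$ is a maximizer. Comparing these two expressions gives $F(\phi)\ge m\ln(1-1/m)\ge-2$. Every state probability in the subnetwork is then at least $4^{-4}\exp(-8)$. So $D_i(\phi)\succeq2I$ for all $i\le m$ once $m$ is large.

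Moving $\lambda$ along $u_-$ affects only the dyads $\{i,n\}$. Define
\[
f_i=1-g_{in}+g_{ni},\qquad
q_i=(Y_{in}-\E_\phi Y_{in})'D_i(\phi)^{-1}(Y_{in}-\E_\phi Y_{in}).
\]
Then $f_i\ge0$, its observed value is zero, and $0\le q_i\le1$. The derivative of $\ell+\eta$ along $u_-$ is
\[
\sum_{i\le m}\Bigl(\E_\phi f_i-\tfrac12\Cov_\phi(q_i,f_i)\Bigr)\ge\tfrac12\sum_{i\le m}\E_\phi f_i>0,
\]
a contradiction. If $D_i$ omits $j=n$, then $\eta$ is constant along $u_-$ and the derivative is positive everywhere.

\step{Part (ii).}
The dyads $\{i,n\}$ make $V(\phi)$ positive definite, so the objective is continuous. Uniformly in $\theta\in\Theta$, we have $\Var_\phi(g_{ij})\le C\exp(-|\alpha_i+\gamma_j|)$. Hence
\[
\lambda'V(\phi)\lambda\le2\sum_{i\ne j}(\alpha_i+\gamma_j)^2\Var_\phi(g_{ij})\le CN .
\]
The smallest eigenvalue of $V(\phi)$ is thus at most $CN/\|\lambda\|^2$, and the others are bounded for fixed $n$. Since $\ell\le0$, the objective tends to $-\infty$ as $\|\lambda\|\to\infty$, uniformly on $\Theta$. It therefore attains its maximum on the closed set $\Theta\times\Lambda_n$.
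\end{proof}

\noindent\textit{The spectral assumption.}
Assumption 4.2(i) of YLZ places $D^{1/2}u_+$ in the eigenspace of the two smallest eigenvalues of $W$. Since $W\succeq0$ has order and trace $2n-2$, these eigenvalues are at most $(2n-2)/(2n-3)$. Put $P=\sum_{i<j<n}\Var(g_{ij}+g_{ji})\ge cn^2/b$ and $Q=\sum_{i<n}\Var(g_{in}+g_{ni})\le n$. The Rayleigh quotient of $W$ at $D^{1/2}u_+$ is
\[
\frac{u_+'Vu_+}{u_+'Du_+}=\frac{4P+Q}{2P+Q}\to2 .
\]
So the assumption fails at $\phi_0$ for all large $n$. Omitting $j=n$ from $D_i$ changes the quadratic form of $D$ by a factor $1+\cO(\kappa^2)$, which leaves the contradiction intact.

\medskip\noindent\textit{The printed information.}
Take $\phi_0=0$ and a scalar covariate $X_{ij}\in[0.9,1.1]$, constant or not. Then $D=\frac{n-1}4I$ and $J_{\beta\beta}\le1.21N/4$, and every entry of $J_{\lambda\beta}$ is at least $0.9(n-1)/4$. Since $S\succeq D^{-1}$,
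\[
\limsup_{n\to\infty}\frac{J_{\beta\beta}-J_{\beta\lambda}SJ_{\lambda\beta}}{(n-1)^2}\le\frac{1.21}4-\frac{0.81}2<0 .
\]
Thus $S$ cannot replace $V^{-1}$ in the definition of $\mathcal I_\infty$.

\end{document}
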